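\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\epsilon}

\title{A short rounding error analysis of the semiorthogonal\\ joint bidiagonalization process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The joint bidiagonalization (JBD) process reduces a matrix pair to two bidiagonal matrices $B_k$ and $\wh B_k$. A theorem of Jia and Li says that, if the Lanczos vectors are kept semiorthogonal, these matrices are Ritz--Galerkin projections up to errors of order $\eps$ and $\|\wh B_k^{-1}\|\eps$, where $\eps$ is the roundoff unit. We give a short, self-contained proof in their rounding error model, for sufficiently small $\eps$. It uses only triangular structure, and needs neither local orthogonality, nor estimates of the reorthogonalization coefficients, nor Simon's theorem. The smallness condition is explicit: apart from dimensional factors, the bound for $\wh B_k$ requires $\|\wh B_k^{-1}\|\lesssim\eps^{-1/2}$. An example shows that the model does not permit a larger exponent than $1/2$.
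\end{abstract}

\section{Introduction}\label{sec1}

The joint bidiagonalization (JBD) process was introduced by Zha \cite{Zha} to approximate extreme generalized singular values of a large pair $\{A,L\}$, with $A\in\mathbb R^{m\times n}$ and $L\in\mathbb R^{p\times n}$. We consider the variant of Kilmer, Hansen and Espa\~nol \cite{KHE}. It is described by means of the compact $QR$ factorization
\begin{equation}\label{QR}
\begin{pmatrix}A\\L\end{pmatrix}=QR_0,\qquad
Q=\begin{pmatrix}Q_A\\Q_L\end{pmatrix},\qquad
Q_A^TQ_A+Q_L^TQ_L=I_n .
\end{equation}
After $k$ steps the process has produced
\[
B_k=\begin{pmatrix}\alpha_1&&\\ \beta_2&\ddots&\\ &\ddots&\alpha_k\\ &&\beta_{k+1}\end{pmatrix}\in\mathbb R^{(k+1)\times k},\qquad
\wh B_k=\begin{pmatrix}\hat\alpha_1&\hat\beta_1&&\\ &\ddots&\ddots&\\ &&\ddots&\hat\beta_{k-1}\\ &&&\hat\alpha_k\end{pmatrix}\in\mathbb R^{k\times k}.
\]
In exact arithmetic these are the Ritz--Galerkin projections of $Q_A$ and $Q_L$ in orthonormal bases of Lanczos vectors.

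Rounding errors destroy the orthogonality of Lanczos vectors, and spurious copies of converged Ritz values then appear \cite{Paige}. For the symmetric Lanczos process, Simon \cite{Simon} proved that orthogonality at the level $\sqrt\eps$, called semiorthogonality, keeps the computed tridiagonal matrix within roundoff of a true projection; see also Parlett \cite{Parlett} and Stewart \cite{Stewart}. Larsen \cite{Larsen} carried this over to Lanczos bidiagonalization. The JBD process without reorthogonalization was analyzed in \cite{JL19}. Li \cite{Li}, building on Barlow \cite{Barlow}, treated inexact inner iterations when one family of vectors is fully reorthogonalized. Recently, Chen \cite{Chen} simplified the analysis of the symmetric process without reorthogonalization.

The semiorthogonal JBD process is due to Jia and Li \cite{JL}. Their main theorem \cite[Theorem 3.4]{JL} states that the elements of $\wh B_k$ differ from those of the projection of $Q_L$ by $O(c_4\|\wh B_k^{-1}\|\eps)$, where $c_4$ grows modestly with $m,n,p$. The obstacle is that the process never runs a recurrence with $Q_L^T$. Their proof, the only one we know, reconstructs that recurrence from a subspace inclusion, bounds on all reorthogonalization coefficients, and a perturbed identity between $B_k$ and $\wh B_k$ \cite[Lemmas 3.1, 3.2 and Theorems 3.1, 3.2]{JL}. It then passes to a symmetric Lanczos process and invokes Simon's theorem.

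In this paper we prove the theorem without any of these steps. We orthonormalize the bases first. Up to roundoff, the projection of $Q_L$ is then a triangular matrix $T$ with the same diagonal as $\wh B_k$, and $T^TT$ is tridiagonal by \eqref{QR}. One triangular solve per column identifies $T$ with $\wh B_k$. The companion result for $B_k$ \cite[Theorem 3.3]{JL} comes out on the way. The use of triangular factors and Hessenberg form comes from the theory of the symmetric process \cite{Simon,Parlett,Stewart}, and the identity in \eqref{QR} is also used in \cite{Zha,JL}. Our contribution is the direct comparison of $T$ with $\wh B_k$.

We work in the model of \cite{JL} and obtain its bound with a factor $\bar q\le c_4$, for whole columns instead of single elements. The statement in \cite{JL} does not say how small $\eps$ must be. Ours does: $\sqrt k\,\bar q\,\|\wh B_k^{-1}\|^2\eps$ must be below an absolute constant. Without a restriction of this kind the bound is false in the model.

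Section \ref{sec2} sets out the model, and Section \ref{sec3} contains the proof. Section \ref{sec4}, on which the proof does not depend, examines the smallness condition. Section \ref{sec5} concludes.

We write $\|\cdot\|$ for the 2-norm, $e_i$ for coordinate vectors, and $P=\operatorname{diag}(1,-1,\dots,(-1)^{k-1})$. The symbol $O(t)$ stands for a scalar, vector or matrix whose norm is at most an absolute constant times $t$. In particular, it hides no dependence on $k$. A rectangular matrix is called upper triangular if its $(i,j)$ elements vanish for $i>j$.

\section{The JBD process with a semiorthogonalization strategy}\label{sec2}

Starting from a unit vector $u_1\in\mathbb R^m$, the process generates unit vectors $\tilde v_i$, $\hat u_i$, $u_{i+1}$ by
\begin{gather*}
\alpha_i\tilde v_i=QQ^T\begin{pmatrix}u_i\\0\end{pmatrix}-\beta_i\tilde v_{i-1},\qquad
\beta_{i+1}u_{i+1}=(I_m,0)\tilde v_i-\alpha_iu_i,\\
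\hat\alpha_i\hat u_i=(-1)^{i-1}(0,I_p)\tilde v_i-\hat\beta_{i-1}\hat u_{i-1},\qquad
\hat\beta_i=\alpha_{i+1}\beta_{i+1}/\hat\alpha_i ,
\end{gather*}
where terms with index $0$ are absent. We assume that there is no breakdown, so the scalars are positive. A semiorthogonalization strategy subtracts further multiples of earlier vectors before each normalization. From now on all symbols denote computed quantities, and $U_{k+1}$, $\wt V_k$, $\wh U_k$ have columns $u_i$, $\tilde v_i$, $\hat u_i$. We use the following part of the model in \cite[Sections 2 and 3]{JL}.

First, the recurrences hold in the form
\begin{align}
(I_m,0)\wt V_k&=U_{k+1}(B_k+C_k)+\wt F_k,\label{m1}\\
QQ^T\begin{pmatrix}U_{k+1}\\0\end{pmatrix}&=\wt V_k(B_k^T+D_k)+\alpha_{k+1}\tilde v_{k+1}e_{k+1}^T+\wt G_{k+1},\label{m2}\\
(0,I_p)\wt V_kP&=\wh U_k(\wh B_k+\wh C_k)+\bar F_k,\label{m3}\\
\hat\alpha_i\hat\beta_i&=\alpha_{i+1}\beta_{i+1}(1+O(\eps)).\label{m4}
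\end{align}
The matrices $C_k,D_k,\wh C_k$ contain the reorthogonalization coefficients. They are strictly upper triangular, and the first superdiagonals of $D_k$ and $\wh C_k$ vanish too. The rounding errors $\wt F_k,\wt G_{k+1},\bar F_k$ are $O(q_1\eps)$, $O(q_2\eps)$, $O(q_3\eps)$, respectively, where the $q_i\ge1$ grow modestly with $m,n,p$.

Second, each of $U_{k+1}$, $\wt V_k$, $\wh U_k$ has unit columns $w_i$ that satisfy
\begin{equation}\label{semi}
|w_i^Tw_j|\le\omega_0=\sqrt{\eps/(2k+1)}\qquad(i\ne j).
\end{equation}

Third, the deviation $X_k=(I-QQ^T)\wt V_k$ from the range of $Q$ is at rounding level: $X_k=O(q_2\eps)$. Jia and Li base this on their standing assumption $\|\underline B_k^{-1}\|=O(1)$, where $\underline B_k$ is the leading $k\times k$ block of $B_k^T$. For completeness, Appendix \ref{app} verifies that implication for small $\eps$.

We collect all the errors in one number,
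\begin{equation}\label{tau}
\tau=\eps+\|\wt F_k\|+\|\wt G_{k+1}\|+\|\bar F_k\|+\|X_k\|=O(\bar q\eps),\qquad \bar q=q_1+q_2+q_3,
\end{equation}
and assume throughout that $k\tau\le1/4$. The factor in \cite{JL} is $c_4=c_1+c_2+\bar q$, where $c_1,c_2$ come from local orthogonality assumptions that we do not need.

Put $v_i=Q^T\tilde v_i$, $V_k=Q^T\wt V_k$ and $\wh V_k=V_kP$, so that $\wt V_k=QV_k+X_k$. Substituting this in \eqref{m1} and \eqref{m3}, and multiplying \eqref{m2} by $Q^T$, gives
\begin{equation}\label{rec}
\begin{aligned}
Q_AV_k&=U_{k+1}(B_k+C_k)+O(\tau),\\
Q_A^TU_{k+1}&=V_k(B_k^T+D_k)+\alpha_{k+1}v_{k+1}e_{k+1}^T+O(\tau),\\
Q_L\wh V_k&=\wh U_k(\wh B_k+\wh C_k)+O(\tau).
\end{aligned}
\end{equation}

\section{The computed matrices as Ritz--Galerkin projections}\label{sec3}

We drop the subscripts $k$ and $k+1$ from matrices where convenient. Take compact $QR$ factorizations, with nonnegative diagonals in the triangular factors,
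\begin{equation}\label{factors}
U=MR,\qquad V=NS,\qquad \wh U=\wh M\wh R,\qquad \wh V=\wh N\wh S,
\end{equation}
where $\wh N=NP$ and $\wh S=PSP$. Semiorthogonality enters only through the following lemma.

\begin{lemma}\label{lem}
The matrices $R,S,\wh R,\wh S$ and their inverses have norm at most $\sqrt2$. Their diagonal elements are $1+O(\eps+\tau^2)$, and hence $1+O(\tau)$.
\end{lemma}

\begin{proof}
Let $W$ be one of $U,V,\wh U,\wh V$, with triangular factor $Y$, and put $\Omega=W^TW-I=Y^TY-I$. From \eqref{semi} and $V^TV=\wt V^T\wt V-X^TX$ we get
\[
|\Omega_{ii}|\le\tau^2,\qquad \|\Omega e_i\|\le\sqrt\eps+\tau^2,\qquad \|\Omega\|\le k\omega_0+\tau^2\le1/2 .
\]
The last inequality gives the norm bounds. Let $y$ be the part of column $i$ of $Y$ above the diagonal, and $Y_{i-1}$ the leading block of order $i-1$. Then $Y_{i-1}^Ty$ consists of the first $i-1$ elements of $\Omega e_i$, so $\|y\|\le\sqrt2(\sqrt\eps+\tau^2)$. Therefore $Y_{ii}^2=1+\Omega_{ii}-\|y\|^2=1+O(\eps+\tau^2)$.
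\end{proof}

By the lemma, in the orthonormal bases \eqref{rec} becomes
\begin{equation}\label{orth}
Q_AN=MH+O(\tau),\qquad N^TQ_A^TM=K+O(\tau),\qquad Q_L\wh N=\wh MT+O(\tau),
\end{equation}
where
\[
H=R(B+C)S^{-1},\quad
K=\bigl[S(B^T+D)+\alpha_{k+1}N^Tv_{k+1}e_{k+1}^T\bigr]R^{-1},\quad
T=\wh R(\wh B+\wh C)\wh S^{-1}.
\]
Here $H\in\mathbb R^{(k+1)\times k}$ is upper Hessenberg, while $K\in\mathbb R^{k\times(k+1)}$ and $T\in\mathbb R^{k\times k}$ are upper triangular. Multiplication by an upper triangular matrix only rescales the lowest nonzero diagonal, and $C,D,\wh C$ and $v_{k+1}$ do not contribute to that diagonal. Hence Lemma \ref{lem} gives, for $i\le k$,
\begin{equation}\label{edge}
H_{i+1,i}=\beta_{i+1}(1+O(\tau)),\qquad K_{ii}=\alpha_i(1+O(\tau)),\qquad T_{ii}=\hat\alpha_i(1+O(\tau)),
\end{equation}
with each factor $1+O(\tau)$ in $[1/2,2]$. Since $\|Q_A\|,\|Q_L\|\le1$, the matrices $H,K,T$ are $O(1)$ by \eqref{orth}. Thus $\beta_{i+1},\alpha_i,\hat\alpha_i=O(1)$, and the absolute errors in \eqref{edge} are $O(\tau)$ as well.

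The result for $B_k$ can now be read off.

\begin{theorem}\label{thA}
In the model of Section \ref{sec2}, with the factorizations \eqref{factors},
\[
M^TQ_AN=B_k+E_k,
\]
where every element of $E_k$ is $O(\tau)$.
\end{theorem}

\begin{proof}
By \eqref{orth}, $M^TQ_AN$ equals both $H+O(\tau)$ and $K^T+O(\tau)$. Use the first expression below the diagonal and the second on and above it, and apply \eqref{edge}.
\end{proof}

This argument does not involve \eqref{m3}, so $\|\bar F_k\|$ may be left out of $\tau$. The bound is then $O((q_1+q_2)\eps)$, as in \cite[Theorem 3.3]{JL}. We turn to the main theorem.

\begin{theorem}\label{thL}
There is an absolute constant $c_*>0$ with the following property. In the model of Section \ref{sec2}, with the factorizations \eqref{factors}, suppose that
\begin{equation}\label{small}
\sqrt k\,\|\wh B_k^{-1}\|^2\,\tau\le c_* .
\end{equation}
Then
\[
\wh M^TQ_L\wh N=\wh B_k+\wh E_k,
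\]
where every column of $\wh E_k$, and hence every element, is $O(\|\wh B_k^{-1}\|\tau)=O(\bar q\,\|\wh B_k^{-1}\|\eps)$.
\end{theorem}

\begin{proof}
By \eqref{orth} we have $\wh E_k=T-\wh B+O(\tau)$, so it suffices to bound the columns of $T-\wh B$. From \eqref{QR}, \eqref{orth} and $\wh N=NP$,
\begin{equation}\label{gram}
T^TT=I-PN^TQ_A^TQ_ANP+O(\tau)=I-PKHP+O(\tau).
\end{equation}
The matrix $I-PKHP$ is upper Hessenberg, with $(j,j-1)$ element $K_{jj}H_{j,j-1}=\alpha_j\beta_j+O(\tau)$.

Let $T_j$ be the leading $j\times j$ block of $T$, and let $t_j\in\mathbb R^{j-1}$ be the part of column $j$ above the diagonal. For $2\le j\le k$, the first $j-1$ elements of row $j$ of \eqref{gram} read
\[
t_j^TT_{j-1}=\alpha_j\beta_je_{j-1}^T+O(\tau).
\]
The corresponding part of $\wh B$ satisfies the same equation, by \eqref{edge} and \eqref{m4}:
\[
\hat\beta_{j-1}e_{j-1}^TT_{j-1}=\hat\beta_{j-1}T_{j-1,j-1}e_{j-1}^T=\alpha_j\beta_je_{j-1}^T+O(\tau).
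\]
Subtract, and multiply by $T_{j-1}^{-1}$. Together with $T_{jj}=\hat\alpha_j+O(\tau)$, this gives an absolute constant $c$ such that
\begin{equation}\label{col}
\|(T-\wh B)e_j\|\le c\tau\bigl(1+\|T_{j-1}^{-1}\|\bigr),\qquad 1\le j\le k,
\end{equation}
where $\|T_0^{-1}\|$ means $0$.

It remains to show that $\|T_j^{-1}\|\le2\nu$ for all $j$, where $\nu=\|\wh B_k^{-1}\|$. The first column of \eqref{m3} gives $\hat\alpha_1\le1+\tau$, so $\nu\ge1/2$. Put $c_*=1/(8c)$, and suppose that $\|T_i^{-1}\|\le2\nu$ for all $i<j$. By \eqref{col}, each of the first $j$ columns of $T-\wh B$ has norm at most $4c\nu\tau$. Hence
\[
\|T_j-\wh B_j\|\le4c\sqrt k\,\nu\tau\le1/(2\nu)
\]
by \eqref{small}. Since $\wh B_j^{-1}$ is a leading block of $\wh B_k^{-1}$, the smallest singular value of $\wh B_j$ is at least $1/\nu$. That of $T_j$ is therefore at least $1/(2\nu)$. This completes the induction, and all columns of $T-\wh B$ have norm at most $4c\nu\tau$.
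\end{proof}

\section{The smallness condition}\label{sec4}

For bounded dimensions and bounded $\|\wh B_k^{-1}\|$, condition \eqref{small} holds as soon as $\eps$ is small. Thus Theorem \ref{thL} contains \cite[Theorem 3.4]{JL} as a first-order rounding error bound. Apart from dimensional factors it allows $\|\wh B_k^{-1}\|$ up to $\eps^{-1/2}$, whereas the application to partial reorthogonalization in \cite[(4.8)]{JL} allows $\eps^{-1/6}$.

Two propositions describe what happens beyond \eqref{small}. The proof in \cite{JL} relies on the elements of $\wh C_k$ being $O(\sqrt\eps)$. Whenever that is so, the remaining range is immediate.

\begin{proposition}\label{prop1}
In the model of Section \ref{sec2}, suppose that the elements of $\wh C_k$ are $O(\sqrt\eps)$. Then the elements of $\wh E_k=\wh M^TQ_L\wh N-\wh B_k$ are $O((\bar q+\sqrt k)\|\wh B_k^{-1}\|\eps)$, whether or not \eqref{small} holds.
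\end{proposition}

\begin{proof}
By Lemma \ref{lem}, $\|(\wh U-\wh M)e_i\|^2=2-2\wh R_{ii}$ and $\|(\wh V-\wh N)e_j\|^2\le2-2\wh S_{jj}$ are $O(\eps+\tau^2)$. Also $\wh B+\wh C=\wh R^{-1}T\wh S=O(1)$. Hence \eqref{rec} and \eqref{semi} give
\[
(\wh M^TQ_L\wh N)_{ij}=(\wh U^TQ_L\wh V)_{ij}+O(\sqrt\eps+\tau)=(\wh B+\wh C)_{ij}+O(\sqrt\eps+\tau),
\]
so the elements of $\wh E_k$ are $O(\sqrt\eps+\tau)$. Let $\nu=\|\wh B_k^{-1}\|\ge1/2$. If \eqref{small} fails, then
$\sqrt\eps\le\nu(\tau\sqrt k\,\eps/c_*)^{1/2}=O(\nu(\tau+\sqrt k\,\eps))$, and the claim follows. If it holds, apply Theorem \ref{thL}.
\end{proof}

The term $\sqrt k$ is within the conventions of \cite{JL}, where the proof of Theorem 3.1 absorbs errors $O(k\eps)$ into the modestly growing factors. If neither \eqref{small} nor a bound on $\wh C_k$ is assumed, the conclusion can fail.

\begin{proposition}\label{prop2}
Let $\eps$ and $\sigma$ be powers of $2$, with $\eps$ sufficiently small and $\eps^{2/3}\le\sigma\le\eps^{1/2}$. There are data satisfying the model of Section \ref{sec2}, with $m=n=p=k+1=O(\log(1/\eps))$ and $\tau=O(\eps)$, such that
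\[
\|\wh B_k^{-1}\|=O(k/\sigma),\qquad \max_{i,j}|(\wh E_k)_{ij}|\ge\frac{\eps^2}{16\sigma^3}.
\]
Moreover, the Lanczos vectors are exactly orthonormal, $\|\underline B_k^{-1}\|=O(1)$, and all $\alpha_i,\beta_{i+1},\hat\alpha_i,\hat\beta_i$ exceed a positive absolute constant.
\end{proposition}

\begin{proof}
Define numbers $w_1,\dots,w_n$ as follows. Start at $w_1=\sigma$, double up to $1$, halve down to $w_r=\sigma$, double up to $1$ again, and halve down to $w_n=\eps$. Put $k=n-1$. Let $\Gamma$ be the unit upper bidiagonal matrix with $\Gamma_{i,i+1}=-w_{i+1}/w_i$. Then $\|\Gamma\|\le3$, and $(\Gamma^{-1})_{ij}=w_j/w_i\le1/\sigma$ for $i\le j$. The orthogonal vectors $x=\sum_{i=1}^{r-2}w_ie_i$ and $y=\sum_{i=r}^{k-2}w_ie_i$ have largest element $1$ and squared norm at most $5/3$, and
\[
\Gamma^Tx=\sigma(e_1-2e_{r-1}),\qquad \Gamma^Ty=\sigma e_r-4\eps e_{k-1}.
\]
Put $a=\eps/\sigma$, $d=a^2\|x\|^2/\sigma\le5/3$, and $Z=ax(e_r+e_k)^T-dye_k^T$. Then $\|Z\|\le4$ and
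\[
\Gamma^TZ=-d\sigma e_re_k^T+O(\eps),\qquad
Z^TZ=d\sigma(e_r+e_k)(e_r+e_k)^T+d^2\|y\|^2e_ke_k^T .
\]
The off-diagonal terms $\pm d\sigma$ cancel, so $(\Gamma+Z)^T(\Gamma+Z)-\Gamma^T\Gamma$ is diagonal up to $O(\eps)$.

Set $Q_L=(\Gamma+Z)/16$. It follows that $I-Q_L^TQ_L=J+O(\eps)$, where $J$ is symmetric tridiagonal, has spectrum in $[1/2,2]$, and has $J_{i,i+1}=w_{i+1}/(256w_i)$. Factor $J=\mathcal B^T\mathcal B$ with $\mathcal B$ lower bidiagonal, with positive diagonal $\alpha_1,\dots,\alpha_n$ and subdiagonal $\beta_2,\dots,\beta_n$. Then $\alpha_i\in[1/\sqrt2,\sqrt2]$, $\alpha_{i+1}\beta_{i+1}=J_{i,i+1}$, and $\|\underline B_k^{-1}\|\le\sqrt2$. Define
\[
Q_A=\mathcal BJ^{-1/2}(I-Q_L^TQ_L)^{1/2}.
\]
As $\mathcal BJ^{-1/2}$ is orthogonal, \eqref{QR} holds with $A=Q_A$, $L=Q_L$, $R_0=I$. Furthermore $Q_A=\mathcal B+O(\eps)$, because the square root is Lipschitz on symmetric matrices $J,J'\succeq I/2$. Indeed, a unit eigenvector $z$ of $J^{1/2}-J'^{1/2}$ with eigenvalue $\lambda$ satisfies $z^T(J-J')z=\lambda z^T(J^{1/2}+J'^{1/2})z$.

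Now take
\[
u_i=e_i,\quad \tilde v_i=Qe_i,\quad \hat u_i=(-1)^{i-1}e_i,\quad \hat\alpha_i=\frac1{16},\quad \hat\beta_i=\frac{w_{i+1}}{16w_i},
\]
together with $C_k=0$, $D_k=0$ and $\wh C_k=PZ_kP/16$, where $Z_k$ is the leading $k\times k$ block of $Z$. Relations \eqref{m1} and \eqref{m2} hold with errors $O(\eps)$, relations \eqref{m3} and \eqref{m4} hold exactly, and $X_k=0$. Only $\hat u_r$ and $\hat u_k$ are reorthogonalized, and both would otherwise violate \eqref{semi}, since $a\ge\sqrt\eps$. The formula for $\Gamma^{-1}$ gives $\|\wh B_k^{-1}\|\le16k/\sigma$. Finally, $\wh E_k=\wh C_k$ has an element of modulus $d/16\ge\eps^2/(16\sigma^3)$.
\end{proof}

Take $\sigma$ of order $\eps^\gamma$ with $1/2<\gamma\le2/3$. The error then exceeds $\|\wh B_k^{-1}\|\eps$ by a factor of order at least $\eps^{1-2\gamma}/k$, which no polynomial in the dimensions can absorb. So the exponent $1/2$ cannot be increased within the model, even with the local orthogonality and nonnegligible coefficients assumed in \cite{JL}. The errors in the example are admissible in the model; we do not claim that a particular floating-point implementation commits them.

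\section{Conclusion}\label{sec5}

Semiorthogonality makes the diagonals of the triangular factors of the Lanczos bases equal to one up to roundoff. Orthonormalization therefore preserves the lowest diagonal of each recurrence. These diagonals determine the projection of $Q_A$ directly, and the projection of $Q_L$ through $Q_A^TQ_A+Q_L^TQ_L=I$ and a triangular solve. This yields the bounds of Jia and Li in their model, the second under the smallness condition \eqref{small}.

\appendix
\section{Appendix: The deviation from the range of $Q$}\label{app}

We check that the third assumption of Section \ref{sec2} follows from the first two and the standing assumption $\mu=\|\underline B_k^{-1}\|=O(1)$ of \cite{JL}. The case $D_k=0$ is \cite[Lemma 3.1]{JL19}. Put $\rho=\sqrt\eps+\|\wt F_k\|+\|\wt G_{k+1}\|$, and let $k\rho$ be sufficiently small. By \eqref{semi}, the singular values of $U_{k+1}$ and $\wt V_k$ lie in $[1/2,2]$. So, by \eqref{m1} and \eqref{m2}, the first $k$ columns of $B_k+C_k$ and of $B_k^T+D_k$ are $O(1)$.

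Let $X_j$ consist of the first $j$ columns of $X_k$. We show by induction that $\|X_j\|\le2\mu\|\wt G_{k+1}\|$. Assume this for $j-1$, so that $X_{j-1}=O(\rho)$. For $i+2\le l\le j$, use first \eqref{m2} and then \eqref{m1}, each with \eqref{semi}:
\[
(D_k)_{il}=\tilde v_i^TQQ^T\begin{pmatrix}u_l\\0\end{pmatrix}+O(\rho)
=u_l^T(I_m,0)\tilde v_i+O(\rho)=(B_k+C_k)_{li}+O(\rho)=O(\rho).
\]
The leading $j\times j$ block $Y_j$ of $B_k^T+D_k$ is thus $\underline B_j+O(k\rho)$, whence $\|Y_j^{-1}\|\le2\mu$. Multiplying the first $j$ columns of \eqref{m2} by $I-QQ^T$ gives $\|X_jY_j\|\le\|\wt G_{k+1}\|$. This completes the induction, and $X_k=O(q_2\eps)$.

\end{document}
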